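\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\Sph{\mathbb{S}^{d-1}}
\def\V{\mathsf{V}}
\def\W{\mathcal{W}_2}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\Vol{{\rm Vol}}
\def\KL{{\rm KL}}

\title[Transport inequalities for the Hadwiger-Wills residual]{Transport inequalities for the Hadwiger-Wills residual and the area measures of a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Draw $X_K$ from the Hadwiger-Wills density of a convex body $K\subset\R^d$, and let $Y_K=\sqrt{2\pi}(X_K-\Pi_K(X_K))$ be the residual left by the projection onto $K$. Earlier work describes the length of $Y_K$; we ask about its direction. The law of $Y_K$ is a mixture of laws $\nu_0,\ldots,\nu_d$, and for $k<d$ the direction under $\nu_k$ follows the normalised $k$th area measure of $K$. For every $K$ and every $k\le d-2$, we prove that this measure satisfies Talagrand's quadratic transport inequality with the constant of the round sphere of dimension $d-k-1$. The constant is optimal for every polytope. By contrast, no logarithmic Sobolev inequality holds when $1\le k\le d-2$ and $K$ is Baire-generic. We also prove the sharp bound $\W^2(\nu_k,\nu_l)\le|k-l|$ in Wasserstein distance.

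\medskip
\noindent{\bf Keywords:} convex body, area measures, Wills functional, Talagrand's inequality, Alexandrov-Fenchel inequality, concentration of measure.
\end{abstract}

\maketitle

\section{Introduction}

We study the direction in which a Hadwiger-Wills random point lies from a convex body. This direction is governed by the area measures of the body, just as the distance is governed by its intrinsic volumes. We first recall these measures, and then give their probabilistic meaning.

\subsection{Area measures of a convex body}

In all that follows $d\ge2$, and $K\subset\R^d$ is a convex body, meaning a compact convex set with interior points. We write $\Pi_K$ for the projection onto $K$, $\B$ and $\Sph$ for the unit ball and sphere, $\kappa_j$ for the volume of the unit ball of $\R^j$, and $v_k(K)$ for the intrinsic volumes.

Let $M_K$ be the image of Lebesgue measure under $x\mapsto x-\Pi_K(x)$. The {\it local Steiner formula} \cite[Section 4.2]{Sch} states that $M_K=\sum_{k=0}^dM_k(K)$, where $M_d(K)=\Vol(K)\delta_0$ and, in polar coordinates $y=ru$,
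\begin{equation}\label{steiner}
M_k(K)=\binom{d-1}{k}\,r^{d-k-1}dr\,S_k(K,du),\qquad 0\le k\le d-1.
\end{equation}
The measure $S_k(K,\cdot)$ on $\Sph$ is the {\it $k$th area measure} of $K$. It has the following classical properties:
\begin{itemize}
\item (mass) $\binom{d-1}{k}S_k(K,\Sph)=(d-k)\kappa_{d-k}v_k(K)$;
\item (homogeneity) $S_k(tK,\cdot)=t^kS_k(K,\cdot)$ for $t>0$;
\item (centring) $\int u\,S_k(K,du)=0$;
\item (continuity) $S_k(K,\cdot)$ is weakly continuous in $K$ for the Hausdorff metric;
\item (polytopes) for a polytope, $S_k(K,\cdot)$ is proportional to the sum, over the $k$-faces $F$, of $\Vol_k(F)$ times the $(d-k-1)$-dimensional Hausdorff measure on the set of outer unit normals at $F$.
\end{itemize}
Let $\sigma_k=\sigma_k(K)$ be $S_k(K,\cdot)$ normalised to have mass one. Thus $\sigma_0$ is uniform, whereas by Minkowski's theorem $\sigma_{d-1}$ can be any centred probability measure not carried by a hyperplane.

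\subsection{Hadwiger-Wills residual}

Set $W(K)=\sum_kv_k(K)$, and let $X_K$ have the Hadwiger-Wills density $e^{-\pi{\rm dist}^2(x,K)}/W(K)$. We call
$$Y_K=\sqrt{2\pi}\,\big(X_K-\Pi_K(X_K)\big)$$
its {\it residual}. Up to a constant factor, this is the score of $X_K$. The information content studied by Garino and Nourdin \cite{GN} is $H_K=\pi{\rm dist}^2(X_K,K)=\frac12\|Y_K\|^2$.

For $k<d$, let $\nu_k=\nu_k(K)$ be the law of $RU$, where $U\sim\sigma_k$ and $R$ is an independent $\chi$ variable with $d-k$ degrees of freedom. Put $\nu_d=\delta_0$. Each $\nu_k$ is centred, has second moment $d-k$, and is unchanged when $K$ is dilated. Multiplying (\ref{steiner}) by $e^{-\pi r^2}$ gives
\begin{equation}\label{mixture}
{\rm law}(Y_K)=\sum_{k=0}^d\mathbb{P}(V_K=k)\,\nu_k,\qquad\mathbb{P}(V_K=k)=\frac{v_k(K)}{W(K)}.
\end{equation}
For a polytope, the intrinsic volume random variable $V_K$ can be realised as the dimension of the smallest face containing $\Pi_K(X_K)$, and $\nu_k$ is then the law of $Y_K$ given $V_K=k$.

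Taking norms in (\ref{mixture}) gives the link between $H_K$ and $V_K$ exploited in \cite{LMNPT,LT,GN}. It says that under $\nu_k$, whatever the body, the residual has the length of a standard Gaussian vector with $k$ coordinates erased. How much of this picture remains true for the direction? A Gaussian vector with $k$ coordinates erased has a direction that concentrates like a uniform point of $\mathbb{S}^{d-k-1}$, and erasing $j$ further coordinates moves the vector by $\sqrt j$ in $L^2$. We show that both facts survive, as inequalities and with the same constants, for every convex body.

\subsection{Our main result}

We equip $\R^d$ with the Euclidean distance and $\Sph$ with the geodesic distance $\theta(u,v)=\arccos\langle u,v\rangle$. We write $\W$ for the quadratic Wasserstein distance and $\KL$ for relative entropy.

\begin{theorem}\label{main}
Let $K\subset\R^d$ be a convex body. If $0\le k\le d-2$, every probability measure $\eta$ on $\Sph$ satisfies
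\begin{equation}\label{main1}
\W^2(\eta,\sigma_k)\le\frac{2}{d-k-1}\,\KL(\eta\,|\,\sigma_k).
\end{equation}
If $0\le k\le d$, every probability measure $\eta$ on $\R^d$ satisfies
\begin{equation}\label{main2}
\W^2(\eta,\nu_k)\le2\,\KL(\eta\,|\,\nu_k).
\end{equation}
Finally, for all $0\le k\le l\le d$,
\begin{equation}\label{main3}
\W^2(\nu_k,\nu_l)\le l-k.
\end{equation}
\end{theorem}

The constant in (\ref{main1}) is the best one for {\it each} polytope. Thin boxes show that those in (\ref{main2}), for $k<d$, and in (\ref{main3}) cannot be improved uniformly in $K$. No assumption is made on the diameter, symmetry or smoothness of $K$.

\begin{corollary}\label{cor}
Let $K\subset\R^d$ be a convex body.
\begin{enumerate}
\item[(a)] If $0\le k\le d-2$, $f:\Sph\to\R$ is $1$-Lipschitz and $t>0$, then
$$\sigma_k\Big(f\ge\int f\,d\sigma_k+t\Big)\le e^{-(d-k-1)t^2/2}.$$
\item[(b)] If $0\le k<l\le d-1$, then $\W(\sigma_k,\sigma_l)\le8\sqrt{(l-k)/(d-k)}$.
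\item[(c)] For all $0\le k\le d$ and $t>0$,
\begin{gather*}
\W^2({\rm law}(Y_K),\nu_k)\le\E|V_K-k|,\\
\W^2({\rm law}(Y_K),{\rm law}(Y_{tK}))\le2\,\big|\E[H_K]-\E[H_{tK}]\big|.
\end{gather*}
\end{enumerate}
\end{corollary}

For $k=0$ the theorem is known. Then (\ref{main2}) is Talagrand's inequality \cite{Tal}, and (\ref{main1}) follows from the logarithmic Sobolev inequality on the sphere by \cite{OV}. Inequality (\ref{main3}) with $k=0$ can be deduced from the bound on $\W$ by the Stein discrepancy in \cite{LNP}, which requires one of the two laws to be Gaussian.

For general $k$, the closest result we know of is the Poincar\'e inequality contained in the local form of the Alexandrov-Fenchel inequality, which goes back to Hilbert and Alexandrov; see \cite{SvH}, and \cite{CS} for related inequalities. It is the linearisation of (\ref{main1}), and yields tails of order $e^{-c\,t\sqrt{d-k}}$ in place of the Gaussian tails in (a). The Pr\'ekopa-Leindler method of \cite{BL} applies to the log-concave vector $X_K$, and hence to the whole mixture (\ref{mixture}). However, a transport inequality does not pass to the components of a mixture, and for a polytope the $\nu_k$ are mutually singular. Limit laws for the related curvature measures, in the particular case of $\ell_p$-balls, appear in \cite{KMP}.

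Two standard routes to Theorem \ref{main} are closed. In general $\sigma_k$ satisfies no logarithmic Sobolev inequality, and $\nu_k$ and $\nu_l$ admit no martingale coupling (Propositions \ref{noLSI} and \ref{noMart}).

\subsection{Sketch of the proof of (\ref{main1})}

Set $n=d-k$. For a convex body $L$ with $0$ in its interior, let $h_L$ be its support function and $\rho_L(u)=\max\{r:ru\in L\}$ its radial function. We prove that
\begin{equation}\label{urysohn0}
\Big(\int\rho_L^n\,d\sigma_k\Big)^{1/n}\le\int h_L\,d\sigma_k.
\end{equation}
For the uniform measure on $\mathbb{S}^{n-1}$, this is Urysohn's inequality. A suitable choice of $L$ turns (\ref{urysohn0}) into $\|e^{Q_1f}\|_n\le\|e^f\|_1$, where $(Q_t)$ is the Hopf-Lax semigroup. Bobkov, Gentil and Ledoux \cite{BGL} showed that such hypercontractive bounds, required at all times and exponents, amount to a logarithmic Sobolev inequality. We have only one of them. Rescaling and iterating it nevertheless gives (\ref{main1}) without loss.

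\subsection{Sketch of the proof of (\ref{main3})}

Set also $m=d-l$. We must couple $\nu_k$ and $\nu_l$ so that the mean scalar product is at least $m$. The main step is a mixed volume inequality, Proposition \ref{bezout}, derived from Yau's theorem. It implies that two sets of almost full measure, for $\sigma_k$ and $\sigma_l$ respectively, contain points whose scalar product is at least about $\sqrt{m/n}$. The same holds for {\it mixed} area measures, and the direction of a vector with law $\nu_k^{\otimes N}$ follows such a measure. The law of large numbers then converts the statement on sets into one on couplings. Passing from sets to transport by taking products is an idea we borrow from \cite{Goz}.

\subsection{Organisation of the paper}

Section \ref{prelim} states the known results that we use. Section \ref{comments} treats sharpness and gives the two counterexamples. Section \ref{mixed} proves inequalities valid for all mixed area measures, and Section \ref{proof} derives Theorem \ref{main} and Corollary \ref{cor} from them.

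\section{Preliminaries}\label{prelim}

\subsection{Transport inequalities}

Let $(E,\delta)$ be $\R^d$ or a closed subset of $\Sph$. A probability measure $\mu$ on $E$ {\it satisfies $T_2(c)$} if $\W^2(\eta,\mu)\le\frac2c\KL(\eta|\mu)$ for every probability measure $\eta$. For $f$ bounded and continuous and $t>0$, put
$$Q_tf(x)=\inf_{y\in E}\Big\{f(y)+\frac{\delta^2(x,y)}{2t}\Big\}.$$
This function is bounded and continuous in $x$, and nonincreasing in $t$. Moreover $Q_1(af)=aQ_af$ for $a>0$, and $Q_{s+t}f\le Q_sQ_tf$ by the triangle inequality.

\begin{proposition}[Bobkov and G\"otze \cite{BG}]\label{dual}
The measure $\mu$ satisfies $T_2(c)$ if and only if, for all bounded continuous $f$,
\begin{equation}\label{BGeq}
\int e^{cQ_1f}d\mu\le\exp\Big(c\int f\,d\mu\Big).
\end{equation}
\end{proposition}

Two standard facts can be read off from (\ref{BGeq}). If $\mu$ satisfies $T_2(c)$, its image under an $a$-Lipschitz map satisfies $T_2(c/a^2)$. If $\mu_N$ satisfies $T_2(c_N)$, $\mu_N\to\mu$ weakly and $c_N\to c>0$, then $\mu$ satisfies $T_2(c)$.

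\subsection{Elements of convex geometry}

Our reference is \cite[Chapters 5 and 7]{Sch}. We write $\V(C_1,\ldots,C_d)$ and $S(C_1,\ldots,C_{d-1},\cdot)$ for the mixed volume and the mixed area measure of nonempty compact convex sets, which may have empty interior. The notation $C[j]$ means that $C$ is repeated $j$ times. Both objects are symmetric, Minkowski multilinear, nonnegative and continuous (weakly, for $S$). The mixed volume is also monotone under inclusion.

Let $1\le n\le d$. A $(d-n)$-tuple $\cC$ of compact convex sets is called {\it admissible} if $\V(\B[n],\cC)>0$. We then define the probability measure
$$\sigma_\cC=\frac{S(\B[n-1],\cC,\cdot)}{d\,\V(\B[n],\cC)},\qquad\mbox{for which}\qquad\int h_L\,d\sigma_\cC=\frac{\V(L,\B[n-1],\cC)}{\V(\B[n],\cC)}.$$
The choice $\cC=(K[k])$ gives $\sigma_k$. If $L$ is a convex body, the numbers $\V(L[i],\B[n-i],\cC)$, $0\le i\le n$, are positive, and by the Alexandrov-Fenchel inequality they form a log-concave sequence. Hence
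\begin{equation}\label{AF}
\frac{\V(L[n],\cC)}{\V(\B[n],\cC)}\le\Big(\int h_L\,d\sigma_\cC\Big)^n.
\end{equation}

The mixed discriminant $\mathsf D$ is the symmetric multilinear form on symmetric matrices with $\mathsf D(A,\ldots,A)=\det A$. It is nonnegative on positive semidefinite matrices. If the $h_{C_i}$ are smooth away from $0$, the density of $S(C_1,\ldots,C_{d-1},\cdot)$ at $u$ is the mixed discriminant of the restrictions of the matrices $\nabla^2h_{C_i}(u)$ to $u^\perp$.

\subsection{Elements of complex geometry}\label{toric}

This subsection is used only in Proposition \ref{bezout}, and is not needed for (\ref{main1}) or (\ref{main2}).

Call a finite family of $d$-dimensional lattice polytopes {\it regular} if its members have the same normal fan and this fan is smooth, that is, each maximal cone is generated by a basis of $\mathbb Z^d$. Every finite family of compact convex sets is a Hausdorff limit of dilates of regular families. To see this, first approximate the sets by $d$-dimensional rational polytopes. By projective toric resolution \cite[Section 11.1]{CLS}, the normal fan of their sum has a smooth refinement that is the normal fan of a lattice polytope $P_0$. Add $\epsilon P_0$ to each polytope, with $\epsilon>0$ small and rational, and clear denominators.

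\begin{proposition}\label{dictionary}
Let $1\le n\le d$, and let $\cC$ be a $(d-n)$-tuple of members of a regular family. There are a compact connected complex manifold $Z$ of dimension $n$ and, for each member $P$, a K\"ahler class $[P]$ on $Z$, such that
$$\int_Z[P_1]\cdots[P_n]=d!\,\V(P_1,\ldots,P_n,\cC)$$
for all members $P_1,\ldots,P_n$.
\end{proposition}

\begin{proof}
The common fan defines a smooth projective toric variety. The members define very ample line bundles on it, whose intersection numbers are $d!$ times the mixed volumes; see \cite[Section 6.1]{CLS} and \cite[Section 5.4]{Ful}. By Bertini's theorem, general divisors in the linear systems of the entries of $\cC$ meet transversally in a connected submanifold $Z$ of dimension $n$. Restrict the first Chern classes to $Z$.
\end{proof}

\begin{theorem}[Yau \cite{Yau}]\label{yau}
On a compact connected complex manifold of dimension $n$, fix a K\"ahler class and a smooth positive volume form. The class contains a K\"ahler form $\alpha$ such that $\alpha^n$ is a constant multiple of this volume form.
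\end{theorem}

\section{Further comments}\label{comments}

\subsection{Case of boxes}

Let $K=\prod_{i=1}^d[0,\epsilon^i]$. Then $\nu_k$ is the law of a standard Gaussian vector whose coordinates are erased on an independent random set $I$ of size $k$, chosen with probability proportional to $\prod_{i\in I}\epsilon^i$. As $\epsilon\to0$, it converges in $\W$ to the standard Gaussian law on the last $d-k$ coordinates. For $k<d$, translations of this law give equality in (\ref{main2}). For $k\le l$, two such limits are at squared distance $l-k$. So (\ref{main2}) and (\ref{main3}) are sharp.

Similarly, for $k<l\le d-1$, the measures $\sigma_k$ and $\sigma_l$ tend to the uniform laws on two nested great spheres. The distance from a point $u$ of the larger sphere to the smaller one is at least $(u_{k+1}^2+\cdots+u_l^2)^{1/2}$. The limit of $\W^2(\sigma_k,\sigma_l)$ is therefore at least $(l-k)/(d-k)$, and Corollary \ref{cor}(b) is sharp up to the factor $8$.

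\subsection{Case of polytopes}

\begin{proposition}
If $K$ is a polytope, $0\le k\le d-2$ and $\sigma_k$ satisfies $T_2(c)$, then $c\le d-k-1$.
\end{proposition}

\begin{proof}
Let $E$ be the support of $\sigma_k$. The inequality $T_2(c)$ also holds on $(E,\theta)$, and we compute $Q_1$ in this space. Near $\sigma_k$-almost every $u$, the set $E$ coincides with a great sphere of dimension $d-k-1$. At such a point, for smooth $f$ and $t\to0$,
$$Q_1(tf)(u)=tf(u)-\tfrac{t^2}2\|\nabla_Ef(u)\|^2+o(t^2),$$
where $\nabla_E$ is the gradient along that sphere. Also $0\le tf-Q_1(tf)\le\frac{t^2}2{\rm Lip}(f)^2$ everywhere. By dominated convergence, the second-order expansion of (\ref{BGeq}) gives $c\,{\rm Var}_{\sigma_k}(f)\le\int\|\nabla_Ef\|^2d\sigma_k$. Sum this over the $d$ coordinate functions. The variances add up to $1$ because $\sigma_k$ is centred, and the squared gradients add up to $d-k-1$.
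\end{proof}

\subsection{Failure of the logarithmic Sobolev inequality}

The first example of a measure satisfying Talagrand's inequality but no logarithmic Sobolev inequality is due to Cattiaux and Guillin \cite{CG}. Among area measures this behaviour is typical.

\begin{proposition}\label{noLSI}
Let $1\le k\le d-2$. For all convex bodies $K$ outside a meagre set, there is no finite $C$ such that ${\rm Ent}_{\sigma_k}(f^2)\le C\int\|\nabla f\|^2d\sigma_k$ for all smooth $f$ on $\Sph$.
\end{proposition}

\begin{proof}
By continuity, the bodies that satisfy the inequality with a given $C$ form a closed set. We show that it has empty interior. Let $P$ be a $d$-dimensional polytope, and let $f\not\equiv0$ be smooth and supported in the interior of the normal cone at a vertex. We have
$$S_k(P+\epsilon\B,\cdot)=\sum_{i=0}^k\binom ki\epsilon^{k-i}S_i(P,\cdot),$$
and only the term $i=0$ charges the support of $f$. On this support, $\sigma_k(P+\epsilon\B)$ thus equals $q_\epsilon\sigma_0$, where $q_\epsilon>0$ tends to $0$ with $\epsilon$. The entropy of $f^2$ is $q_\epsilon\log(1/q_\epsilon)\int f^2d\sigma_0+O(q_\epsilon)$, while the energy is $O(q_\epsilon)$. So $P+\epsilon\B$ violates the inequality for small $\epsilon$. Polytopes being dense, it remains to take the union over integers $C$.
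\end{proof}

\subsection{Absence of a martingale coupling}

If $Y\sim\nu_k$ and $Y'\sim\nu_l$ satisfy $\E[Y|Y']=Y'$, then $\E\|Y-Y'\|^2=l-k$. This explains (\ref{main3}) for a cube, but it cannot do so in general.

\begin{proposition}\label{noMart}
There are a dimension $d$, a polytope $K\subset\R^d$ and an index $k\le d-2$ such that no coupling $(Y,Y')$ of $\nu_k$ and $\nu_{k+1}$ satisfies $\E[Y|Y']=Y'$.
\end{proposition}

\begin{proof}
Let $e$ be a unit vector and $K'$ the projection of $K$ onto $e^\perp$. The projection formula for a mixed volume involving the segment $[0,e]$ \cite[Section 5.3]{Sch} gives
$$\int\langle y,e\rangle_+\,d\nu_k(y)=\frac{v_k(K')}{\sqrt{2\pi}\,v_k(K)},\qquad k\le d-1.$$
By Jensen's inequality, it is enough to find $K$ such that $v_k(K)/v_k(K')$ decreases at some step.

For integers $b,N\ge2$ and for $R>0$, let $K=K_R$ be the polytope
$$\big\{(Rs,Rz,x,t):\ s\in[0,1],\ z\in[0,2-s]^b,\ x\in[0,s]^N,\ t\in[0,1-s]\big\},$$
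and let $e$ be the direction of $t$. Put $q=b+1$, and let $T_R$ multiply the first $q$ coordinates by $R$. Then $R^{-q}\Vol(K_R+r\B)=\Vol(K_1+rT_R^{-1}\B)$. Let $R\to\infty$ and compare coefficients in $r$. We find that $R^{-q}v_{q+j}(K_R)$ tends to the integral over $(s,z)$ of $v_j([0,s]^N\times[0,1-s])$. The same holds for $K_R'$ with the fibre $[0,s]^N$.

Set $I_j=\int_0^1s^j(2-s)^bds$. Integrating the derivative of $s^j(2-s)^{b+1}$ gives $2jI_{j-1}-(j+b+1)I_j=1$ for $j\ge1$. Hence, for $j=1,2$,
$$\lim_{R\to\infty}\frac{v_{q+j}(K_R)}{v_{q+j}(K_R')}=1+\frac{\binom N{j-1}(I_{j-1}-I_j)}{\binom NjI_j}=1+\frac{b+1-j+1/I_j}{2(N+1-j)}.$$
Choose $b$ so large that $I_2>1$. For $N$ large, the limit is smaller for $j=2$ than for $j=1$.
\end{proof}

\section{Inequalities for mixed area measures}\label{mixed}

We start with a lower bound that complements (\ref{AF}). When $\cC$ consists of balls, it is Lutwak's comparison of dual and ordinary mixed volumes \cite{Lut}. The representation of mixed volumes through gradient maps follows the idea of \cite{ADM}.

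\begin{lemma}\label{radial}
Let $\cC$ be an admissible $(d-n)$-tuple, and let $L$ be a convex body with $0$ in its interior. Then
\begin{equation}\label{sandwich}
\int\rho_L^n\,d\sigma_\cC\le\frac{\V(L[n],\cC)}{\V(\B[n],\cC)}\le\Big(\int h_L\,d\sigma_\cC\Big)^n.
\end{equation}
\end{lemma}

\begin{proof}
Only the first inequality needs a proof. Write $\cC=(C_1,\ldots,C_k)$, with $k=d-n$. Since $\rho_L$ is continuous, we may assume by approximation that each $h_i=h_{C_i}$ is smooth away from $0$.

The convex function $\varphi(y)=\max_{x\in L}\{\langle x,y\rangle-\frac12\|x\|^2\}$ has gradient $\Pi_L$, and $\varphi-h_L$ is bounded. For $s,t_1,\ldots,t_k>0$, put $C=\sum t_iC_i$ and $\Psi=s\varphi+h_C$. As $\Psi-h_{sL+C}$ is bounded, the Legendre transform $\Psi^*$ has domain $sL+C$. It is differentiable almost everywhere there, so almost every point of $sL+C$ belongs to $\partial\Psi(y)$ for exactly one $y$. Moreover $\partial\Psi(0)=C$, and on $\R^d\setminus\{0\}$ the map $\nabla\Psi$ is locally Lipschitz with values in $sL+C$. The area formula gives
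$$\Vol(sL+C)-\Vol(C)=\int_{\R^d}\det\Big(s\nabla\Pi_L+\sum_it_i\nabla^2h_i\Big)dy.$$
All the matrices are positive semidefinite. The integrand is therefore a polynomial in $(s,t_1,\ldots,t_k)$ whose coefficients are nonnegative, hence integrable. Compare the coefficients of $s^nt_1\cdots t_k$, and use that $\nabla\Pi_L=I$ inside $L$:
\begin{align*}
\V(L[n],\cC)&=\int_{\R^d}\mathsf D(\nabla\Pi_L[n],\nabla^2h_1,\ldots,\nabla^2h_k)\,dy\\
&\ge\int_L\mathsf D(I[n],\nabla^2h_1,\ldots,\nabla^2h_k)\,dy\\
&=\frac1n\int_{\Sph}\rho_L^n(u)\,\mathsf D(I[n],\nabla^2h_1(u),\ldots,\nabla^2h_k(u))\,du.
\end{align*}
In the last line we used that each $\nabla^2h_i$ is homogeneous of degree $-1$.

Since $\nabla^2h_i(u)u=0$, the determinant of $sI+\sum t_i\nabla^2h_i(u)$ is $s$ times that of its restriction to $u^\perp$. It follows that the last mixed discriminant is $n/d$ times the density of $S(\B[n-1],\cC,\cdot)$. Dividing by $\V(\B[n],\cC)$ ends the proof.
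\end{proof}

The next proof uses the relation between radial functions, support functions and the cost $-\log\langle u,v\rangle$, for which see e.g.\ \cite{Kol}.

\begin{proposition}\label{T2mixed}
If $n\ge2$ and $\cC$ is an admissible $(d-n)$-tuple, then $\sigma_\cC$ satisfies $T_2(n-1)$ on $(\Sph,\theta)$.
\end{proposition}

\begin{proof}
Let $f$ be continuous on $\Sph$, and consider the convex body
$$L=\{x\in\R^d:\ \langle x,v\rangle\le e^{f(v)}\mbox{ for all }v\in\Sph\}.$$
It has $0$ in its interior, and $h_L\le e^f$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi]$, all $u,v\in\Sph$ satisfy
$$e^{Q_1f(u)}\langle u,v\rangle\le e^{Q_1f(u)-\theta^2(u,v)/2}\le e^{f(v)}.$$
That is, $\rho_L\ge e^{Q_1f}$. Write $\|g\|_a=(\int g^ad\sigma_\cC)^{1/a}$ for $a>0$. Lemma \ref{radial} gives $\|e^{Q_1f}\|_n\le\|e^f\|_1$. Replacing $f$ by $af$, we obtain
$$\|e^{Q_af}\|_{na}\le\|e^f\|_a\qquad\mbox{for all $a>0$ and all continuous $f$}.$$
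Let $a_j=(n-1)n^{-j}$, so that $na_j=a_{j-1}$ and $\sum_{j\ge1}a_j=1$. Then $Q_1f\le Q_{a_1}\cdots Q_{a_J}f$ for every $J$, and
$$\|e^{Q_1f}\|_{n-1}\le\|e^{Q_{a_1}\cdots Q_{a_J}f}\|_{a_0}\le\|e^{Q_{a_2}\cdots Q_{a_J}f}\|_{a_1}\le\cdots\le\|e^f\|_{a_J}.$$
As $J\to\infty$, the right-hand side tends to $\exp\int f\,d\sigma_\cC$. This is (\ref{BGeq}) with $c=n-1$.
\end{proof}

To compare measures of different orders, we need the following inequality.

\begin{proposition}\label{bezout}
Let $1\le m\le n\le d$. Let $\cC$ be a $(d-n)$-tuple and $\cD$ an $(n-m)$-tuple of compact convex sets. For all compact convex sets $A$ and $L$,
\begin{equation}\label{bez}
\V(L[m],\cD,\cC)^{\frac1m}\,\V(A[n],\cC)\le\frac nm\,\V(A[m],\cD,\cC)^{\frac1m}\,\V(L,A[n-1],\cC).
\end{equation}
\end{proposition}

For $m=n$ this follows from the Alexandrov-Fenchel inequality. For $m=1$ it is the reverse Khovanskii-Teissier inequality of Popovici \cite{Pop} and Lehmann and Xiao \cite{LX}, and we follow their use of Yau's theorem; see also \cite{Xiao}. For $1<m<n$, combining \cite[Theorem 5.7]{LX} with the Alexandrov-Fenchel inequality gives (\ref{bez}) with the larger constant $\binom nm^{1/m}$. That loss would persist when $m$ and $n$ are multiplied by a large integer, as they will be in Section \ref{proof}.

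\begin{proof}
Both sides are continuous and have the same degree of homogeneity. By Section \ref{toric}, we may assume that all the sets belong to a regular family. Let $Z$ be given by Proposition \ref{dictionary}. Choose a K\"ahler form $\lambda\in[L]$, and let $\Omega$ be the wedge product of K\"ahler forms chosen in the classes of the entries of $\cD$. Then $\lambda^m\wedge\Omega$ is a positive volume form. By Theorem \ref{yau}, there is a K\"ahler form $\alpha\in[A]$ with
$$\frac{\alpha^n}{\int_Z\alpha^n}=\frac{\lambda^m\wedge\Omega}{\int_Z\lambda^m\wedge\Omega}.$$
Call this probability measure $\tau$, and let $q$ be the positive function defined by $\lambda^m\wedge\Omega=q\,\alpha^m\wedge\Omega$.

At a given point of $Z$, choose coordinates in which $\alpha=\sum\omega_i$ and $\lambda=\sum\lambda_i\omega_i$, where $\omega_i=\sqrt{-1}\,dz_i\wedge d\bar z_i$ and $\lambda_i>0$. Writing $\omega_I$ and $\lambda_I$ for products over $i\in I$, we have
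$$\alpha^m\wedge\Omega=m!\sum_{|I|=m}\omega_I\wedge\Omega,\qquad\lambda^m\wedge\Omega=m!\sum_{|I|=m}\lambda_I\,\omega_I\wedge\Omega.$$
Each $\omega_I\wedge\Omega$ is nonnegative, being a product of semipositive $(1,1)$-forms. So $q$ is a weighted average of the $\lambda_I$. By the inequality of arithmetic and geometric means,
$$q^{1/m}\le\max_{|I|=m}\lambda_I^{1/m}\le\frac1m\sum_{i=1}^n\lambda_i=\frac nm\,\frac{\lambda\wedge\alpha^{n-1}}{\alpha^n}.$$
Integrate against $\tau$ and apply Jensen's inequality to the convex function $x\mapsto x^{-1/m}$:
$$\frac nm\,\frac{\int_Z\lambda\wedge\alpha^{n-1}}{\int_Z\alpha^n}\ge\int q^{1/m}d\tau\ge\Big(\int q^{-1}d\tau\Big)^{-1/m}=\left(\frac{\int_Z\lambda^m\wedge\Omega}{\int_Z\alpha^m\wedge\Omega}\right)^{1/m}.$$
By Proposition \ref{dictionary}, this is (\ref{bez}).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

Two lemmas remain to be established. The first says that large sets for two nested tuples cannot be far apart.

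\begin{lemma}\label{twosets}
Let $1\le m\le n\le d$. Assume that the $(d-n)$-tuple $\cC$ and the $(d-m)$-tuple $\cC'=(\cD,\cC)$ are admissible, and put $\sigma=\sigma_\cC$ and $\sigma'=\sigma_{\cC'}$. Let $c>0$, and let $E,E'\subset\Sph$ be closed sets such that $\langle u,u'\rangle\le c$ for all $u\in E$ and $u'\in E'$. Then
$$\frac mn\,\sigma(E)\,\sigma'(E')^{1/m}\le\big(c+1-\sigma(E)\big)\big(c+1-\sigma'(E')\big).$$
\end{lemma}

\begin{proof}
Let $r=\min(c,1)$, $A={\rm conv}(E\cup r\B)$ and $L={\rm conv}(E'\cup r\B)$. Both bodies lie in $\B$ and have $0$ in their interior. On $E$ we have $\rho_A=1$ and $h_L\le c$. On $E'$ we have $\rho_L=1$ and $h_A\le c$.

We apply in turn the lower bound in (\ref{sandwich}), Proposition \ref{bezout}, and the upper bound in (\ref{sandwich}):
\begin{align*}
\sigma'(E')^{1/m}\le\left(\frac{\V(L[m],\cC')}{\V(\B[m],\cC')}\right)^{1/m}
&\le\frac nm\,\frac{\V(L,A[n-1],\cC)}{\V(A[n],\cC)}\left(\frac{\V(A[m],\cC')}{\V(\B[m],\cC')}\right)^{1/m}\\
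&\le\frac nm\,\frac{\V(L,A[n-1],\cC)}{\V(A[n],\cC)}\int h_A\,d\sigma'.
\end{align*}
Since $A\subset\B$, monotonicity gives $\V(L,A[n-1],\cC)\le\V(\B[n],\cC)\int h_L\,d\sigma$. By (\ref{sandwich}) again, $\V(A[n],\cC)\ge\V(\B[n],\cC)\,\sigma(E)$. Therefore
$$\frac mn\,\sigma(E)\,\sigma'(E')^{1/m}\le\int h_L\,d\sigma\int h_A\,d\sigma'.$$
Finally $\int h_L\,d\sigma\le c+1-\sigma(E)$ and $\int h_A\,d\sigma'\le c+1-\sigma'(E')$.
\end{proof}

The second lemma is the reason for working with mixed area measures. For $N\ge1$, let $K^{(i)}$ be the copy of $K$ in the $i$th factor of $\R^{dN}=(\R^d)^N$, and set
$$\cK_{k,N}=(K^{(1)}[k],\ldots,K^{(N)}[k]).$$

\begin{lemma}\label{tensor}
Let $0\le k\le d-1$, and let $\mathbf Y=(Y_1,\ldots,Y_N)$ have law $\nu_k^{\otimes N}$. Then $\cK_{k,N}$ is admissible in $\R^{dN}$, and $\mathbf Y/\|\mathbf Y\|$ has law $\sigma_{\cK_{k,N}}$.
\end{lemma}

\begin{proof}
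For $t_1,\ldots,t_N>0$, let $K_t=t_1K\times\cdots\times t_NK=\sum_it_iK^{(i)}$. The projection onto a product acts factor by factor, so $M_{K_t}=\bigotimes_iM_{t_iK}$. By homogeneity, this reads
$$\sum_{j=0}^{dN}M_j(K_t)=\bigotimes_{i=1}^N\Big(\sum_{j=0}^dt_i^jM_j(K)\Big).$$
On each bounded Borel set, both sides are polynomials in $t$. We compare the coefficients of $(t_1\cdots t_N)^k$. On the right we find $M_k(K)^{\otimes N}$. On the left only $j=kN$ contributes. By (\ref{steiner}) and the multilinearity of mixed area measures, we find there a positive constant times
$$r^{nN-1}dr\,S(\B[nN-1],\cK_{k,N},du),\qquad n=d-k,$$
where $\B$ is now the unit ball of $\R^{dN}$. In particular this measure is nonzero, which proves admissibility. Now $e^{-\|y\|^2/2}M_k(K)$ is proportional to $\nu_k$. Multiplying both coefficients by $e^{-r^2/2}$ and normalising gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
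Put $n=d-k$.

\medskip
\textit{\underline{Step 1: Proof of (\ref{main1}) and (\ref{main2})}}.
Inequality (\ref{main1}) is Proposition \ref{T2mixed} with $\cC=(K[k])$.

Inequality (\ref{main2}) is trivial for $k=d$, so let $k<d$ and $N\ge2$. By Lemma \ref{tensor} and Proposition \ref{T2mixed}, applied in $\R^{dN}$, the law of $\mathbf Y/\|\mathbf Y\|$ satisfies $T_2(nN-1)$. The map $(u_1,\ldots,u_N)\mapsto\sqrt{nN}\,u_1$ is $\sqrt{nN}$-Lipschitz from the sphere to $\R^d$. So the law of $\sqrt{nN}\,Y_1/\|\mathbf Y\|$ satisfies $T_2(1-\frac1{nN})$. By the law of large numbers it converges weakly to $\nu_k$, which thus satisfies $T_2(1)$.

\medskip
\textit{\underline{Step 2: Dual form of (\ref{main3})}}.
For $l=d$, (\ref{main3}) is an equality. Assume $l<d$, and put $m=d-l$. By Kantorovich duality, $\frac12\W^2(\nu_k,\nu_l)$ is the supremum of $\int\phi\,d\nu_k+\int\psi\,d\nu_l$ over all bounded continuous $\phi,\psi$ such that $\phi(y)+\psi(z)\le\frac12\|y-z\|^2$. Fix such a pair, and set $f=\frac12\|\cdot\|^2-\phi$ and $g=\frac12\|\cdot\|^2-\psi$. Then
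\begin{equation}\label{young}
\langle y,z\rangle\le f(y)+g(z)\qquad\mbox{for all }y,z\in\R^d.
\end{equation}
Let $G=\int f\,d\nu_k+\int g\,d\nu_l$. Since $\int\phi\,d\nu_k+\int\psi\,d\nu_l=\frac{n+m}2-G$, it is enough to show that $G\ge m$. Integrating (\ref{young}) against $\nu_k\otimes\nu_l$ already gives $G\ge0$, because the measures are centred.

\medskip
\textit{\underline{Step 3: Typical directions}}.
Fix $\epsilon\in(0,1)$. In $\R^{dN}$, consider
\begin{align*}
T_N&=\Big\{\mathbf y:\ \frac1N\sum_{i=1}^Nf(y_i)\le\int f\,d\nu_k+\epsilon,\ \ \|\mathbf y\|\ge(1-\epsilon)\sqrt{nN}\Big\},\\
T_N'&=\Big\{\mathbf z:\ \frac1N\sum_{i=1}^Ng(z_i)\le\int g\,d\nu_l+\epsilon,\ \ \|\mathbf z\|\ge(1-\epsilon)\sqrt{mN}\Big\}.
\end{align*}
Let $E_N$ and $E_N'$ be the closures of their radial projections onto the unit sphere. By the law of large numbers and Lemma \ref{tensor},
\begin{equation}\label{typical}
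\sigma_{\cK_{k,N}}(E_N)\to1\quad\mbox{and}\quad\sigma_{\cK_{l,N}}(E_N')\to1\qquad\mbox{as }N\to\infty.
\end{equation}
By (\ref{young}), $\langle\mathbf y,\mathbf z\rangle\le N(G+2\epsilon)$ on $T_N\times T_N'$. Hence, for $u\in E_N$ and $u'\in E_N'$,
$$\langle u,u'\rangle\le c_\epsilon:=\frac{G+2\epsilon}{(1-\epsilon)^2\sqrt{nm}}.$$

\medskip
\textit{\underline{Step 4: Conclusion}}.
Up to the order of its entries, $\cK_{l,N}$ is obtained from $\cK_{k,N}$ by adding $(n-m)N$ sets. So Lemma \ref{twosets} applies in $\R^{dN}$, with $nN$ and $mN$ in place of $n$ and $m$, and with $c=c_\epsilon$. Letting $N\to\infty$ and using (\ref{typical}), we get $m/n\le c_\epsilon^2$. Letting $\epsilon\to0$ gives $m/n\le G^2/(nm)$. Thus $G\ge m$, which proves (\ref{main3}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Again $n=d-k$.

{\it Proof of (a)}. We may assume that $\int f\,d\sigma_k=0$. Since $f$ is $1$-Lipschitz, $Q_1(tf)\ge tf-t^2/2$. By (\ref{main1}) and Proposition \ref{dual}, $\int e^{(n-1)tf}d\sigma_k\le e^{(n-1)t^2/2}$. Markov's inequality gives the claim.

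{\it Proof of (b)}. For $u\in\Sph$ and $z\ne0$ we have $\theta(u,z/\|z\|)\le\pi\|u-z\|$, because a ray making an angle $\theta$ with $u$ is at distance $\sin(\min(\theta,\frac\pi2))\ge\theta/\pi$ from $u$. Let $(Y,Y')$ be an optimal coupling of $\nu_k$ and $\nu_l$. Taking $u=Y/\|Y\|$ and $z=Y'/\sqrt n$, we get
$$\sqrt n\;\theta\Big(\frac Y{\|Y\|},\frac{Y'}{\|Y'\|}\Big)\le\pi\big|\sqrt n-\|Y\|\big|+\pi\|Y-Y'\|.$$
Now $\E[(\sqrt n-\|Y\|)^2]\le\frac1n\E[(n-\|Y\|^2)^2]=2$. By (\ref{main3}), it follows that $\sqrt n\,\W(\sigma_k,\sigma_l)\le\pi(\sqrt2+\sqrt{l-k})\le8\sqrt{l-k}$.

{\it Proof of (c)}. Let $(V,V')$ be any pair of random indices in $\{0,\ldots,d\}$. Given $(V,V')$, couple $\nu_V$ and $\nu_{V'}$ optimally. By (\ref{main3}), the two resulting mixtures are at squared distance at most $\E|V-V'|$. In view of (\ref{mixture}), the choice $(V,V')=(V_K,k)$ gives the first bound.

For the second, recall that $\nu_k(tK)=\nu_k(K)$. The probability $\mathbb P(V_{tK}=k)$ is proportional to $t^k\,\mathbb P(V_K=k)$, so $V_K$ and $V_{tK}$ are stochastically ordered. They can therefore be coupled so that $\E|V_K-V_{tK}|=|\E[V_K]-\E[V_{tK}]|$. We conclude with the identity $\E[H_K]=\frac12(d-\E[V_K])$.
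\end{proof}

\end{document}
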